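\documentclass{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tc}{\mathfrak{t}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}

\begin{document}

\title{$L$-cumulants, independence and tree models by subtraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Zwiernik's theorem that blocks of random variables are
independent exactly when their mixed $L$-cumulants vanish. It consists of one
subtraction and the choice of a minimal counterexample. It uses no identity for
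M\"obius functions, and it applies to precisely those families of partitions
for which the theorem is true. We also show that the tree cumulants of a Markov
model are obtained by subtracting the marginal distribution from each
transition matrix. The monomial parametrizations of binary hidden tree models
and hidden Markov processes then follow without induction.
\end{abstract}
\maketitle

\section{Introduction}

Independence is a system of nonlinear equations in the moments of a
distribution, but in terms of cumulants it says only that some coordinates are
zero. Zwiernik \cite{Z} showed that this remains true when the lattice of all
set partitions, which underlies the classical cumulants, is replaced by a
smaller lattice $L$. The resulting \emph{$L$-cumulants} include free and Boolean
cumulants, central moments, and the tree cumulants of Zwiernik and Smith
\cite{ZS}. The central general result of that theory is
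\cite[Theorem~5.2]{Z}, which states that two factorization properties of
moments and two vanishing properties of $L$-cumulants are all equivalent. Our
main purpose is to simplify its proof.

Throughout, $X=(X_1,\ldots,X_n)$ is a real random vector with finitely many
values, and $[n]=\{1,\ldots,n\}$. For a nonempty $I\subseteq[n]$ and a partition
$\pi$ of $I$ we write $X_I=(X_i)_{i\in I}$ and
$$
\mu_I\;=\;\E\Big[\prod_{i\in I}X_i\Big],\qquad
\mu(\pi)\;=\;\prod_{B\in\pi}\mu_B .
$$
The components of $X$ may be repeated, so this notation also covers moments
indexed by multisets.

For classical cumulants there are several quick proofs of the vanishing
property. One can take the logarithm of the moment generating function, or use
Good's formula as in \cite[Proposition~2.2]{L}, or argue by induction from the
expansion of moments in products of cumulants. These arguments depend on
structure that a general $L$ lacks. For instance, the $L$-cumulant of a
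partition need not be a product over its blocks. The only proof for general $L$
that we know is the one in \cite{Z}. It establishes six implications, and in two
of them it regroups a M\"obius sum and cancels each group by Weisner's theorem
in the form given by Rota \cite{R}. The same tool is used in
\cite[Lemma~3.2]{ZS}, and again in \cite{Z} for semi-invariance and for hidden
Markov processes.

We instead subtract one instance of the moment--cumulant relation from another.
The result, equation \eqref{eq:key} below, shows that the four conditions
reduce to the same equation at the first set where factorization could fail.
Weisner's theorem, the regrouping and the separate implications are no longer
needed. The ingredients are familiar. The treatment of cumulants as functions on
a partition lattice follows Speed \cite{Sp}. Truncating the moment--cumulant sum
at a meet is how factorization is deduced from vanishing in
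\cite[Proposition~2.10]{L} and in the step (iii)$\Rightarrow$(i) of \cite{Z},
and the same idea underlies the M\"obius algebra proof of Weisner's theorem
(see \cite{G} and \cite[Section~3.9]{St}). Our observation is that this step,
the easiest one in \cite{Z}, proves the whole theorem if the omitted terms are
kept.

The statement in \cite{Z} has to be read with two conventions, both of which
its proof uses. Meets with the given partition are common refinements, and the
conditions are imposed on all subvectors of $X$. We make both explicit, and we
show that the theorem is false if either is dropped.

The motivating application in \cite{Z} is the monomial parametrization of
binary tree models, which is quoted there as Theorem~6.2 from
\cite[Proposition~4.1]{ZS}. A variant for hidden Markov processes is proved by
recursion in \cite[Proposition~6.4]{Z}, and the case of secant varieties by an
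inductive computation in \cite[Lemma~3.1]{MOZ}. We obtain all three from one
formula, Proposition~\ref{prop:centred}. It extends to trees a known expression
for the Boolean cumulants of a Markov chain (see \cite[Chapter~4]{SS} and
\cite[Section~10]{F}).

Section~\ref{sec:def} contains the definitions. The main theorem is proved in
Section~\ref{sec:main}, and its hypotheses are examined in
Section~\ref{sec:hyp}. Section~\ref{sec:trees} deals with trees and depends only
on the definitions.

\section{Partitions and $L$-cumulants}\label{sec:def}

Let $\Pi(I)$ be the set of partitions of $I$, with $\pi\leq\nu$ when $\pi$
refines $\nu$. Its largest element, the partition with one block, is also
denoted by $I$. We write $\pi\wedge\nu$ for the common refinement of $\pi$ and
$\nu$, and $\pi(J)$ for the restriction of $\pi$ to a subset $J$.

Fix a set $L\subseteq\Pi([n])$ which contains the partition $[n]$. It need not
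be a lattice. For nonempty $I\subseteq[n]$ put $L(I)=\{\pi(I):\pi\in L\}$.

\begin{defn}
The numbers $\ell(\nu)$, $\nu\in L(I)$, are defined recursively by
\begin{equation}\label{eq:def}
\mu(\nu)\quad=\quad\sum_{\pi\in L(I),\ \pi\leq\nu}\ell(\pi).
\end{equation}
The value $\ell_I:=\ell(I)$ at the largest element is the \emph{$L$-cumulant}
of $X_I$.
\end{defn}

This agrees with \cite[Definition~4.1]{Z}, where the solution of the triangular
system \eqref{eq:def} is written out with the M\"obius function of $L(I)$. Since
$\ell_I-\mu_I$ is a polynomial in the moments $\mu_J$ with $J\subsetneq I$, the
families $(\ell_I)$ and $(\mu_I)$ determine each other.

\begin{defn}
A partition $\pi_0\in L$ is \emph{compatible} with $L$ if $\pi\wedge\pi_0\in L$
for every $\pi\in L$. Given $\pi_0$, a partition $\nu$ of $I$ is \emph{mixed} if
$\nu\not\leq\pi_0(I)$, that is, if one of its blocks meets two blocks of
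$\pi_0$.
\end{defn}

For $\nu\in\Pi(I)$ we abbreviate $\nu\wedge\pi_0(I)$ to $\nu\wedge\pi_0$.
Restriction commutes with common refinement. Hence, if $\pi_0$ is compatible
with $L$, then $\nu\wedge\pi_0\in L(I)$ for every $\nu\in L(I)$. The full
partition lattice and the lattices of non-crossing, interval, one-cluster and
tree partitions considered in \cite{Z} are closed under common refinement, so
all their elements are compatible.

\section{Basic properties}

\subsection{Independence and semi-invariance}\label{sec:main}

The following is \cite[Theorem~5.2]{Z}.

\begin{thm}\label{th:main}
Let $\pi_0$ be compatible with $L$. If one of the following conditions holds for
every nonempty $I\subseteq[n]$, then so do the other three:
\begin{itemize}
\item[(i)] $\mu(\nu)=\mu(\nu\wedge\pi_0)$ for all $\nu\in L(I)$;
\item[(ii)] $\mu_I=\mu(\pi_0(I))$;
\item[(iii)] $\ell(\nu)=0$ for all mixed $\nu\in L(I)$;
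\item[(iv)] $\ell_I=0$ if $I$ is not contained in a block of $\pi_0$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\nu\in L(I)$. A partition $\pi\leq\nu$ lies below $\nu\wedge\pi_0$ exactly
when it is not mixed. So subtracting \eqref{eq:def} for $\nu\wedge\pi_0$ from
\eqref{eq:def} for $\nu$ gives
\begin{equation}\label{eq:key}
\mu(\nu)-\mu(\nu\wedge\pi_0)\quad=\quad
\sum_{\substack{\pi\in L(I),\ \pi\leq\nu\\ \pi\text{ mixed}}}\ell(\pi).
\end{equation}

Suppose that (ii) holds for all nonempty proper subsets of $I$. Multiplying over
blocks, we see that the left side of \eqref{eq:key} is zero for every $\nu<I$.
Then $\ell(\nu)=0$ for every mixed $\nu<I$, because at a minimal exception
\eqref{eq:key} would read $0=\ell(\nu)$. Thus, for this $I$, condition (i)
reduces to (ii) and condition (iii) reduces to (iv). If $I$ lies in a block of
$\pi_0$, then (ii) and (iv) are trivially true. If it does not, they are
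equivalent, since \eqref{eq:key} with $\nu=I$ now reads
$\mu_I-\mu(\pi_0(I))=\ell_I$.

Therefore, if (ii) holds for every $I$, so do all four conditions. Otherwise all
four fail at a minimal set $I$ violating (ii).
\end{proof}

\begin{exmp}\label{ex:interval}
Let $L=\{123,\ 1|23,\ 12|3,\ 1|2|3\}$ be the lattice of interval partitions and
let $\pi_0=1|23$. The mixed elements of $L$ are $12|3$ and $123$, and for them
\eqref{eq:key} says
$$
(\mu_{12}-\mu_1\mu_2)\mu_3=\ell(12|3),\qquad
\mu_{123}-\mu_1\mu_{23}=\ell(12|3)+\ell_{123}.
$$
Once $\mu_{12}=\mu_1\mu_2$, we are left with
$\ell_{123}=\mu_{123}-\mu_1\mu_{23}$.
\end{exmp}

To pass from moments to distributions, list every variable that takes $k\geq2$
values at least $k-1$ times among the components of $X$. This is the multiset
indexing of \cite{Z}. Binary variables need no repetition.

\begin{cor}
With this indexing, let $\pi_0$ be compatible with $L$ and keep the copies of
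each variable in one block. Then the vectors $X_B$, $B\in\pi_0$, are jointly
independent if and only if $\ell_I=0$ for all $I$ not contained in a block of
$\pi_0$.
\end{cor}

\begin{proof}
The powers $1,x,\ldots,x^{k-1}$ span all functions on a set of $k$ real numbers,
so the $\mu_I$ determine the distribution. Condition (ii) says that they are the
moments of the product of the distributions of the $X_B$. Now use the
equivalence of (ii) and (iv).
\end{proof}

Semi-invariance \cite[Proposition~5.4]{Z} can also be read off from
\eqref{eq:key}.

\begin{prop}
Suppose that each split $i|([n]\setminus i)$ is compatible with $L$. Then adding
a constant vector to $X$ leaves $\ell_I$ unchanged whenever $|I|\geq2$.
\end{prop}

\begin{proof}
It is enough to shift one $X_i$ with $i\in I$. Take $\pi_0=i|([n]\setminus i)$.
If $B$ is the block of $\nu$ containing $i$, the left side of \eqref{eq:key} is
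$$
\Cov\Big(X_i,\prod_{j\in B\setminus i}X_j\Big)\prod_{C\in\nu,\ C\neq B}\mu_C,
$$
which the shift does not affect. These numbers determine $\ell$ recursively on
the mixed partitions, and $I$ is mixed.
\end{proof}

\subsection{The hypotheses of the theorem}\label{sec:hyp}

This subsection is not needed for any of the other proofs. It shows that the two
conventions mentioned in the introduction cannot be avoided. First, the
conclusion of Theorem~\ref{th:main} fails for every $\pi_0\in L$ that is not
compatible.

\begin{prop}
Let $\pi_0\in L$. Suppose that {\rm(iii)} holds with $I=[n]$ for every
$\{0,1\}^n$-valued $X$ whose subvectors $X_B$, $B\in\pi_0$, are jointly
independent. Then $\pi_0$ is compatible with $L$.
\end{prop}

\begin{proof}
Let $\nu\in L$. For every such $X$,
$$
\mu(\nu\wedge\pi_0)\;=\;\mu(\nu)\;=\;
\sum_{\pi\in L,\ \pi\leq\nu\wedge\pi_0}\ell(\pi).
$$
By \eqref{eq:def}, the right side is a linear combination of the $\mu(\delta)$
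with $\delta\in L$ and $\delta\leq\pi_0$, whose coefficients do not depend on
$X$. The moments $\mu_C$ with $\emptyset\neq C\subseteq B\in\pi_0$ are affine
coordinates for the distributions of the $X_B$, so they range over a set with
nonempty interior. Distinct partitions below $\pi_0$ give distinct monomials in
these coordinates. By linear independence of monomials, $\nu\wedge\pi_0$ is one
of the $\delta\in L$.
\end{proof}

\begin{exmp}
The set $L=\{1234,\ 123|4,\ 12|34,\ 1|2|3|4\}$ is a lattice, but $\pi_0=12|34$
is not compatible with it. If $(X_1,X_2)$ is independent of $(X_3,X_4)$, then
$$
\ell_{1234}=\mu_{1234}-\mu_{123}\mu_4-\mu_{12}\mu_{34}+\mu_1\mu_2\mu_3\mu_4
=-\Cov(X_1,X_2)\,\mu_3\mu_4,
$$
which need not be zero.
\end{exmp}

Second, conditions (i) and (iii) are displayed in \cite{Z} for the lattice $L$
only, while the proof there applies them to each $L(I)$. The case $I=[n]$ alone
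is not sufficient.

\begin{exmp}
Take $L$ and $\pi_0$ from Example~\ref{ex:interval}. Let $X_1,X_2$ be
independent and uniform on $\{0,1\}$, and let $X_3=\max(X_1,X_2)$. Then
$\mu_{12}=\mu_1\mu_2$ and $\mu_{123}=\mu_1\mu_{23}=\frac14$, so (i) and (iii)
hold for $I=[3]$. However, $\mu_{13}=\frac12$ and $\mu_1\mu_3=\frac38$, so (ii)
and (iv) fail for $I=\{1,3\}$.
\end{exmp}

\begin{rem}
Two parts of this narrower reading are true. Conditions (i) and (iii) for
$I=[n]$ are equivalent to each other, because \eqref{eq:key} is triangular. This
holds for any lattice $L$ if $\wedge$ is taken to be its own meet, since
\eqref{eq:key} is then derived in the same way. Also, if no $\mu_i$ is zero and
$L$ contains all partitions with at most one non-singleton block, then (i) for
$[n]$ gives (ii) for every $I$. To see this, apply it to the partition into $I$
and singletons, and cancel the means.
\end{rem}

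\section{Tree cumulants of Markov models}\label{sec:trees}

\subsection{Tree models}

Let $T$ be a tree with leaf set $[n]$, whose edges $(u,v)$ are directed away
from a root $r$. Fix $I\subseteq[n]$ with $|I|\geq2$. Let $T(I)$ be the minimal
subtree containing $I$, let $E(I)$ be its edge set, and let $r(I)$ be its vertex
closest to $r$. For $F\subseteq E(I)$, the components of $T(I)-F$ define a
partition $\pi_F$ of $I$. Take $L$ to be the set of partitions obtained in this
way for $I=[n]$. Then $L(I)=\{\pi_F:F\subseteq E(I)\}$ for every $I$, and
$\tc_I:=\ell_I$ is the \emph{tree cumulant} of $X_I$. For single leaves
$\tc_i=\mu_i$.

The next lemma is an instance of Rota's crosscut theorem \cite{R}. We prove it
directly.

\begin{lem}\label{lem:cut}
For every random vector $X$ we have
$\tc_I=\sum_{F\subseteq E(I)}(-1)^{|F|}\mu(\pi_F)$.
\end{lem}

\begin{proof}
For $\delta\in L(I)$, let $D(\delta)$ be the set of edges of $T(I)$ that lie on
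no path joining two elements of the same block of $\delta$. Then
$\delta\leq\pi_F$ if and only if $F\subseteq D(\delta)$. When we expand each
$\mu(\pi_F)$ by \eqref{eq:def}, the coefficient of $\ell(\delta)$ is therefore
$\sum_{F\subseteq D(\delta)}(-1)^{|F|}$. This is $1$ if $D(\delta)$ is empty and
$0$ otherwise. Now $D(I)$ is empty by minimality of $T(I)$. Any other $\delta$
equals $\pi_F$ for a nonempty $F$, and then $F\subseteq D(\delta)$.
\end{proof}

Attach to each vertex $v$ a real variable $X_v$ with finitely many values, and
assume that the joint distribution is Markov:
\begin{equation}\label{eq:markov}
p(x)\quad=\quad p_r(x_r)\prod_{(u,v)}p_{v|u}(x_v|x_u).
\end{equation}
Write $p_v$ for the distribution of $X_v$. The marginal distribution on any
subtree with top vertex $s$ is again of the form \eqref{eq:markov}, with $p_s$
in place of $p_r$. Indeed, the descendants of $s$ outside the subtree can be
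summed out from the leaves upwards, each giving a factor $1$, and summing out
the non-descendants of $s$ gives $p_s$.

\begin{prop}\label{prop:centred}
For the distribution \eqref{eq:markov},
\begin{equation}\label{eq:centred}
\tc_I\;=\;\sum_x\Big(\prod_{i\in I}x_i\Big)\,p_{r(I)}(x_{r(I)})
\prod_{(u,v)\in E(I)}\big(p_{v|u}(x_v|x_u)-p_v(x_v)\big),
\end{equation}
where $x$ runs over all assignments of values to the vertices of $T(I)$.
\end{prop}

\begin{proof}
Expand the last product, choosing $-p_v$ on the edges of a set $F$ and $p_{v|u}$
on the others. Together with $p_{r(I)}$, this term is $(-1)^{|F|}$ times the
product of the marginal distributions of the components of $T(I)-F$. It
contributes $(-1)^{|F|}\mu(\pi_F)$ to the sum, and Lemma~\ref{lem:cut} applies.
\end{proof}

Formula \eqref{eq:centred} explains why two-state models become monomial. If
$X_u$ has values in $\{0,1\}$ and mean $\mu_u$, the matrix attached to the edge
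$(u,v)$ has rank at most one:
\begin{equation}\label{eq:rank}
p_{v|u}(y|x)-p_v(y)\;=\;(x-\mu_u)\,q_v(y),\qquad
q_v(y):=p_{v|u}(y|1)-p_{v|u}(y|0).
\end{equation}
This holds because $p_{v|u}(y|x)$ is an affine function of $x$ with slope
$q_v(y)$ and mean $p_v(y)$. Put $\eta_{uv}=\sum_y y\,q_v(y)$ and
$\bar\mu_v=1-2\mu_v$. If $X_v$ also has values in $\{0,1\}$, then
$q_v(1)=-q_v(0)=\eta_{uv}$.

\begin{thm}[Zwiernik and Smith, for binary leaves]\label{th:tree}
Suppose that all vertices of $T$ have degree at most three, and that $X_u$ has
values in $\{0,1\}$ whenever $u$ has a child. Then, with degrees taken in
$T(I)$,
$$
\tc_I\quad=\quad\frac14\big(1-\bar\mu_{r(I)}^2\big)
\prod_{\deg(v)=3}\bar\mu_v\prod_{(u,v)\in E(I)}\eta_{uv}.
$$
\end{thm}

\begin{proof}
Substitute \eqref{eq:rank} into \eqref{eq:centred}. Every factor now involves
only one $x_v$, so the sum is a product over the vertices of $T(I)$. Let $c$ be
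the number of children of $v$ in $T(I)$.

Let $v\neq r(I)$ have parent $u$. If $v\in I$, it contributes
$\sum_y y\,q_v(y)=\eta_{uv}$. Otherwise it contributes
$$
\sum_y q_v(y)(y-\mu_v)^c\;=\;\eta_{uv}\big((1-\mu_v)^c-(-\mu_v)^c\big),
$$
which is $\eta_{uv}$ for $c=1$ and $\eta_{uv}\bar\mu_v$ for $c=2$.

Let $v=r(I)$, and note that $X_v$ has variance
$\sigma_v^2=\frac14(1-\bar\mu_v^2)$. If $v\in I$, then $c=1$ and $v$ contributes
$\E[X_v(X_v-\mu_v)]=\sigma_v^2$. Otherwise it contributes $\E(X_v-\mu_v)^c$,
which is $\sigma_v^2$ for $c=2$ and $\sigma_v^2\bar\mu_v$ for $c=3$.
\end{proof}

The bound on the degrees served only to simplify the vertex factors. The same
proof gives $\tc_I$ as a product for an arbitrary tree.

\subsection{Hidden Markov processes}

Let $H_1,\ldots,H_n$ be a Markov chain on $\{0,1\}$. Suppose that the $X_i$ are
conditionally independent given the chain, and that the conditional
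distribution of $X_i$ depends on $H_i$ alone. This is the model
\eqref{eq:markov} on the caterpillar tree with edges $H_i\to H_{i+1}$ and
$H_i\to X_i$. Assume that all variances are positive, and denote standard
deviation by $\sigma$ and skewness by $\gamma$. We recover
\cite[Proposition~6.4]{Z}.

\begin{cor}
For $I=\{i_1<\cdots<i_d\}$ with $d\geq2$,
$$
\frac{\tc_I}{\prod_{i\in I}\sigma(X_i)}\;=\;
\prod_{j=2}^{d-1}\gamma(H_{i_j})\prod_{i=i_1}^{i_d-1}\Corr(H_i,H_{i+1})
\prod_{i\in I}\Corr(H_i,X_i).
$$
\end{cor}

\begin{proof}
By \eqref{eq:rank}, the covariance along an edge $(u,v)$ is
$\eta_{uv}\sigma_u^2$. Hence $\eta_{uv}$ is the correlation along this edge
times $\sigma_v/\sigma_u$. After substitution in Theorem~\ref{th:tree}, each
$\sigma_v$ has exponent $2-\deg(v)$. The leaves give the denominator on the
left. The vertices of degree three are $H_{i_2},\ldots,H_{i_{d-1}}$, and each of
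them gives $\bar\mu_v/\sigma_v$, which is its skewness.
\end{proof}

\begin{exmp}
Let $H_1=\cdots=H_n$ have mean $t$, and let $X_i$ have conditional means $a_i$
and $b_i$ in the states $0$ and $1$. Then
$\mu_I=(1-t)\prod_{i\in I}a_i+t\prod_{i\in I}b_i$, and Theorem~\ref{th:tree}
gives
$$
\tc_I\;=\;t(1-t)(1-2t)^{|I|-2}\prod_{i\in I}(b_i-a_i).
$$
This polynomial identity is the parametrization of the secant variety of
$(\mathbb{P}^1)^n$ used in \cite[Section~3.3]{Z} and \cite{MOZ}.
\end{exmp}

\end{document}
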